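\documentclass[preprint,amsmath,amssymb,pre]{revtex4}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bJ}{{\bm J}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\dd}{{\rm d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cU}{{\cal U}}
\newcommand{\lc}{\lambda_{\rm cyc}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{The Spacing of Recycled Examples Renormalizes the Weight Decay in On-line Adaline Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the examples of a finite training set are drawn at random, the time average of on-line Adaline learning is the batch solution. We ask what the average becomes when the examples are used equally often but are spaced differently. Each example is presented at the times of an independent copy of a stationary point process with light-tailed counts. For Gaussian inputs of large dimension, a training set of proportional size, weight decay $\lambda>0$ and learning rate $0<v<2$, we prove by the cavity method that the sequence-averaged student is again a batch solution, with a renormalized weight decay $\lambda_*\ge(1-v/2)\lambda$. The value of $\lambda_*$ is fixed by a Dyson equation, which closes for renewal processes and gives an explicit value $\lc<\lambda$ for periodic presentation. For $v\le1$ the Green's function is the covering probability of a regenerative set. This yields a sharp spacing law: the attainable values of $\lambda_*$ are exactly $[\lc,\infty)$, and only periodic presentation attains the minimum.
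\end{abstract}

\maketitle

\section{Introduction}

A network trained on a finite set meets each example many times. The mean-field theory of this situation has been developed for linear networks \cite{SB,Paq}, for the Hebbian rule \cite{RSC} and for general rules \cite{HC,LW}, and it has recently been made rigorous for smooth losses \cite{FW}. In these works the examples are drawn at random with replacement. In a large network, the instants at which one example is learned then form a Poisson process.

Luo and Wong \cite{LW} made two observations about this setting. First, one must distinguish {\it active} averages, taken at an instant when the example is learned, from {\it passive} averages, taken at an arbitrary instant. Second, the Adaline student averaged over a long monitoring period reproduces batch learning at every learning rate below the critical one. The two observations are linked. The weights are driven by the active average of the learning force, whereas the batch solution is defined through its passive average. These two averages agree because Poisson arrivals see time averages \cite{Wolff}.

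This suggests a question. Keep the examples, the learning rule and the frequency of every example, and change only the spacing between repetitions. The active and passive averages of the force need no longer agree. What does average learning then compute, and how far can spacing alone move the result?

Dependent sampling is known to bias stochastic gradient descent at a constant learning rate \cite{Bresler}. In fixed dimension the bias has been expanded in the learning rate for Markovian data \cite{HCX}, and its order has been estimated for reshuffled data \cite{EVV}. In high dimension, De Sa {\it et al.} \cite{DeSa} obtained exact convergence constants for the random, cyclic and flip-flop orders, for a square Gaussian system with noiseless outputs and no weight decay. Ridge penalties can also be produced by geometric averaging of the iterates \cite{NR} or by randomly resetting the weights \cite{Jol}; those mechanisms do not involve the order of the examples. To our knowledge, the bias caused by a general presentation schedule has not been identified at a finite learning rate in high dimension.

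Regular spacing is optimal in other problems, notably in queueing \cite{Hajek} and for a prescribed convex cost of rehearsal gaps \cite{Dai}. The difficulty here is that no cost is prescribed. An example is forgotten through its interaction with all the others, so that changing the schedule also changes the forgetting curve.

We consider Gaussian inputs, weight decay $\lambda>0$, learning rate $0<v<2$, and independent copies of one stationary schedule with light-tailed counts. In the limit of large dimension, with a training set of proportional size, we prove the following.
(a) The sequence-averaged student is the batch solution with a renormalized weight decay $\lambda_*\ge(1-v/2)\lambda$. The excess over this bound measures the sequence noise.
(b) For renewal schedules, $\lambda_*-\lambda$ is an integral of the Green's function against the deviation of the renewal measure from its Poisson value. For the periodic schedule, both $\lambda_*$ and the steady-state fluctuation are explicit.
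(c) For $v\le1$, the periodic schedule is the unique minimizer of $\lambda_*$, and every larger value is attained by a renewal schedule.

Section II defines the model. Section III applies the cavity method and proves (a) and (b). Section IV proves (c) and discusses its consequences, and Sec.~V lists what remains open. Two appendices contain the limit arguments.

\section{Formulation}

The training set consists of $p=\lfloor\alpha N\rfloor$ independent and identically distributed examples $(\bxi^\mu,\tilde y_\mu)$. The input $\bxi^\mu$ is a standard Gaussian vector in $\mathbb R^N$. The output may depend on the input in any way, provided that $\sup_N\E\tilde y_\mu^4<\infty$. This includes the noisy classification and regression teachers of Ref.~\cite{LW}. The parameters $\alpha>0$, $\lambda>0$ and $0<v<2$ are fixed, and $N\to\infty$.

A {\it schedule} is a stationary simple point process $\Phi$ on $\mathbb R$ of intensity $1/\alpha$ such that $\E\,b^{\Phi[0,1]}<\infty$ for every $b\ge1$. Here $\Phi(A)$ is the number of points in $A$. Example $\mu$ is presented at the points of $\Phi_\mu$, where $\Phi_1,\dots,\Phi_p$ are independent copies of $\Phi$, independent of the examples. There are thus about $N$ learning steps per unit time. The Poisson process gives sampling with replacement. The {\it periodic schedule}, a uniformly shifted copy of $\alpha\mathbb Z$, gives a random order that is repeated cyclically.

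Every stationary renewal process with positive gaps of mean $\alpha$ is a schedule. Indeed, a sum $T_n$ of $n$ gaps satisfies $\Pr(T_n\le1)\le e^\theta(\E e^{-\theta T_1})^n$ for every $\theta>0$.

The student vector is left continuous and obeys
\begin{equation}\label{dyn}
\dot\bJ=-v\lambda\bJ\ \text{ between presentations},\qquad
\bJ(t^+)=\bJ(t)+\frac vN F_\mu(t)\bxi^\mu\ \text{ for }t\in\Phi_\mu,
\end{equation}
with the Adaline force $F_\mu(t)=\tilde y_\mu-\bxi^\mu\cdot\bJ(t)$. This is the rule of Ref.~\cite{LW} without dynamical noise, except that the weight decay runs in continuous time.

Let $\kappa_\mu=|\bxi^\mu|^2/N$. The event that $|\kappa_\mu-1|\le N^{-1/3}$ for all $\mu$ has probability tending to one, and {\it we condition on it throughout}. Our mean-square limits therefore hold in probability for the unconditioned model. The examples remain independent and the inputs remain isotropic. For large $N$, the mean of a nonnegative function of one example increases by at most a factor 2, and $c_\mu\equiv1-v\kappa_\mu/2\ge(2-v)/4$.

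For $s<t$, let $U(t,s)$ be $e^{-v\lambda(t-s)}$ times the time-ordered product of the matrices $I-v\bxi^\mu\bxi^{\mu T}/N$ over the presentations in the open interval $(s,t)$. Each factor is a contraction, so $\|U(t,s)\|\le e^{-v\lambda(t-s)}$. Every solution of Eq.~(\ref{dyn}) therefore approaches the steady state
\begin{equation}
\bJ(t)=\frac vN\sum_\mu\sum_{s\in\Phi_\mu,\,s<t}U(t,s)\bxi^\mu\tilde y_\mu ,
\end{equation}
in which we work from now on.

The passive average $\langle\cdot\rangle$ is the average over $\Phi_1,\dots,\Phi_p$ for a fixed training set. The active average $\langle\cdot\rangle_{\rm a}$ of a quantity belonging to example $\mu$ is defined in the same way, but $\Phi_\mu$ is given its Palm law, that is, it is conditioned to have a point at 0. Omitted time arguments equal 0. For a single schedule we write $\E_\Phi$ and $\E^0_\Phi$ for the stationary and Palm expectations. They are related by Campbell's formula \cite{DVJ},
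\begin{equation}\label{campbell}
\E_\Phi\sum_{t\in\Phi}w(t,\Phi-t)=\frac1\alpha\int\dd t\;\E_\Phi^0\,w(t,\Phi).
\end{equation}
The symbol $\E$ averages over all remaining randomness.

Our object is the {\it averaged student} $\bar\bJ=\langle\bJ\rangle$. Suppose that the schedule is mixing, as is a renewal process whose gaps have a density. Then $(\Phi_1,\dots,\Phi_p)$ is ergodic, and $\bar\bJ$ is almost surely the limit of $\tau^{-1}\int_0^\tau\bJ(t)\dd t$. It is thus the output of the average learning strategy of Ref.~\cite{LW}. For the periodic schedule, $\bar\bJ$ also includes an average over the cyclic order. We compare $\bar\bJ$ with the batch solution $\bJ_{\rm b}(\ell)$ at weight decay $\ell>0$, defined by
\begin{equation}\label{batch}
\ell\,\bJ_{\rm b}=\frac1{\alpha N}\sum_\mu(\tilde y_\mu-\bxi^\mu\cdot\bJ_{\rm b})\bxi^\mu .
\end{equation}

\section{The Cavity Method}

\subsection{The cavity force and the Green's functions}

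Let $\bJ^\mu$ and $U^\mu$ be the student and the propagator when the presentations of example $\mu$ are skipped. The cavity activation is $h_\mu(t)=\bxi^\mu\cdot\bJ^\mu(t)$, and the cavity force is $u_\mu(t)=\tilde y_\mu-h_\mu(t)$. For a fixed training set, $u_\mu$ is a stationary process independent of $\Phi_\mu$.

The difference $\bJ-\bJ^\mu$ follows the full homogeneous dynamics, and receives the increment $vu_\mu(s)\bxi^\mu/N$ at each $s\in\Phi_\mu$. Hence, exactly,
\begin{eqnarray}
\bJ(t)-\bJ^\mu(t)&=&\frac vN\sum_{s\in\Phi_\mu,\,s<t}U(t,s)\bxi^\mu u_\mu(s),\label{diff}\\
F_\mu(t)&=&u_\mu(t)-v\sum_{s\in\Phi_\mu,\,s<t}\Gamma_\mu(t,s)u_\mu(s),\label{cavity}
\end{eqnarray}
where $\Gamma_\mu(t,s)=\bxi^{\mu T}U(t,s)\bxi^\mu/N$. Equation (\ref{cavity}) is the solved, finite-$N$ form of the cavity relation of Ref.~\cite{LW}.

To describe the limit of $\Gamma_\mu$, take a continuous function $G$ on $[0,\infty)$ and a locally finite configuration $\Phi$. Unless stated otherwise, sums over times run over the points of $\Phi$. For real $s<t$ define the finite sum
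\begin{equation}\label{Gamma}
\Gamma(t,s)=G(t-s)+\sum_{n\ge1}(-v)^n\sum_{s<r_n<\cdots<r_1<t}G(t-r_1)G(r_1-r_2)\cdots G(r_n-s).
\end{equation}
Separating the latest or the earliest intermediate point gives
\begin{equation}\label{rec}
\Gamma(t,s)=G(t-s)-v\sum_{s<r<t}G(t-r)\Gamma(r,s)=G(t-s)-v\sum_{s<r<t}\Gamma(t,r)G(r-s).
\end{equation}
The active average of $\Gamma$ defines a signed measure on $(0,\infty)$,
\begin{equation}
K[G]=v\,\E^0_\Phi\sum_{r<0}\Gamma(0,r)\,\delta_{-r}.
\end{equation}
The Dyson equation of the schedule, understood in integrated form, is
\begin{equation}\label{dyson}
\dot G=-v(1+\lambda)G+vK*G,\qquad G(0)=1,\qquad K=K[G],
\end{equation}
where $*$ denotes convolution. The measure $D=\delta_0-K$ plays the role of the example Green's function of Ref.~\cite{LW}.

\begin{proposition}\label{P1}
For every schedule, Eq.~(\ref{dyson}) has exactly one continuous solution $G$. With $\Gamma$ built from this solution, the following hold.

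(i) For each $t>0$, $N^{-1}\tr U(t,0)\to G(t)$ in mean square.

(ii) $|G(t)|\le e^{-v\lambda t}$, and $|\Gamma(t,s)|\le e^{-v\lambda(t-s)}$ for every configuration. The measure $K$ has finite total variation.

(iii) Let $\hat F_\mu$ be the right hand side of Eq.~(\ref{cavity}) with $\Gamma_\mu$ replaced by $\Gamma$, evaluated on $\Phi_\mu$. Then $\E\langle(F_\mu-\hat F_\mu)^2\rangle$ and $\E\langle(F_\mu-\hat F_\mu)^2\rangle_{\rm a}$ tend to zero. The quantities $\E\langle|\bJ|^4\rangle$, $\E\langle u_\mu^4\rangle$, $\E\langle\hat F_\mu^2\rangle$ and $\E\langle\hat F_\mu^2\rangle_{\rm a}$ stay bounded.
\end{proposition}

The proof is given in Appendix A.

\subsection{The averaged student and the force fluctuation}

A constant unit cavity force produces the force $f(t)=1-v\sum_{s<t}\Gamma(t,s)$. We denote its active and passive averages by
\begin{equation}
d=\E_\Phi^0f(0)=1-K(0,\infty),\qquad 1-\chi=\E_\Phi f(0).
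\end{equation}
Summing the first form of Eq.~(\ref{rec}) over $s\in\Phi$ gives
\begin{equation}\label{feq}
f(t)=1-v\sum_{r<t}G(t-r)f(r).
\end{equation}
Integrating Eq.~(\ref{dyson}) over $(0,\infty)$ gives $v(\lambda+d)\int_0^\infty G\,\dd t=1$. Averaging Eq.~(\ref{feq}) with Campbell's formula gives $\chi=(vd/\alpha)\int_0^\infty G\,\dd t$. In terms of $\gamma\equiv\alpha v(\lambda+d)$, therefore,
\begin{equation}\label{chi}
\int_0^\infty G\,\dd t=\frac\alpha\gamma,\qquad
\chi=\frac{vd}\gamma=\frac{d}{\alpha(\lambda+d)}=\frac1\alpha-\frac{v\lambda}\gamma .
\end{equation}

For the actual network, we write the active and passive mean forces as
\[
A_\mu=\langle F_\mu\rangle_{\rm a},\qquad P_\mu=\langle F_\mu\rangle=\tilde y_\mu-\bxi^\mu\cdot\bar\bJ .
\]
The sequence noise is measured by $V=\langle|\bJ-\bar\bJ|^2\rangle$ and $W_\mu=\langle F_\mu^2\rangle_{\rm a}-A_\mu^2$.

\begin{theorem}\label{T1}
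Let $0<v<2$ and $\lambda>0$. For every schedule, $d>0$ and $0<\chi<\min(1,1/\alpha)$. The number
\begin{equation}\label{lstar}
\lambda_*\equiv\lambda\,\frac{1-\chi}{d}=\frac{(1-\chi)(1-\alpha\chi)}{\alpha\chi}
\end{equation}
does not depend on the outputs and satisfies $\lambda_*\ge(1-v/2)\lambda$. As $N\to\infty$,
\begin{equation}\label{main}
\E\,|\bar\bJ-\bJ_{\rm b}(\lambda_*)|^2\to0,
\end{equation}
and
\begin{equation}\label{fluct}
\lambda\,\E V+\Big(1-\frac v2\Big)\E W_\mu=\Big(\frac{\lambda_*}\lambda-1+\frac v2\Big)\E A_\mu^2+o(1).
\end{equation}
\end{theorem}

{\it Proof.} Let $\bar u_\mu=\langle u_\mu\rangle$. The cavity force is stationary and independent of $\Phi_\mu$, so $\langle\hat F_\mu\rangle_{\rm a}=d\bar u_\mu$ and $\langle\hat F_\mu\rangle=(1-\chi)\bar u_\mu$. By Proposition~\ref{P1}(iii),
\begin{equation}\label{AP}
\E(A_\mu-d\bar u_\mu)^2\to0,\qquad \E\big(P_\mu-(1-\chi)\bar u_\mu\big)^2\to0 .
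\end{equation}

Next we use stationarity. A presentation of example $\mu$ changes the squared norm of the student by
\begin{equation}\label{jump}
\Delta|\bJ|^2=\frac{2v}N\big(\tilde y_\mu F_\mu-c_\mu F_\mu^2\big).
\end{equation}
The mean changes of $\bJ$ and of $|\bJ|^2$ over a unit time vanish. By Campbell's formula,
\begin{eqnarray}
\lambda\bar\bJ&=&\frac1{\alpha N}\sum_\mu A_\mu\bxi^\mu,\label{B1}\\
\lambda\langle|\bJ|^2\rangle+\frac1{\alpha N}\sum_\mu c_\mu\langle F_\mu^2\rangle_{\rm a}&=&\frac1{\alpha N}\sum_\mu\tilde y_\mu A_\mu .\label{B2}
\end{eqnarray}
Subtracting the scalar product of Eq.~(\ref{B1}) with $\bar\bJ$ from Eq.~(\ref{B2}), we obtain
\begin{equation}\label{B3}
\lambda V+\frac1{\alpha N}\sum_\mu c_\mu(A_\mu^2+W_\mu)=\frac1{\alpha N}\sum_\mu A_\mu P_\mu .
\end{equation}

The numbers $d$ and $\chi$ do not involve the outputs. To prove the inequalities we may therefore take the outputs to be fair signs independent of the inputs. Then $\E\tilde y_\mu\bar u_\mu=1$, and so $\E\bar u_\mu^2\ge1$. Moreover $\hat F_\mu$ is $\tilde y_\mu f(0)$ plus a term independent of $\tilde y_\mu$, so that
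\[
\E\langle\hat F_\mu^2\rangle_{\rm a}\ge q\equiv\E^0_\Phi f(0)^2 .
\]
We have $q>0$. Otherwise $f$ would vanish almost surely at all points of $\Phi$, contradicting Eq.~(\ref{feq}). Since $c_\mu\to1-v/2$ uniformly, the expectation of Eq.~(\ref{B2}) gives $d\ge(1-v/2)q>0$. The expectation of Eq.~(\ref{B3}) gives
\[
d(1-\chi)\,\E\bar u_\mu^2\ge(1-v/2)\,d^2\,\E\bar u_\mu^2+o(1).
\]
Thus $(1-\chi)/d\ge1-v/2$, and in particular $\chi<1$. Equation (\ref{chi}) now yields $0<\alpha\chi<1$ and the second form of Eq.~(\ref{lstar}).

We return to general outputs and set $\rho_\mu=(\lambda_*/\lambda)A_\mu-P_\mu$. By Eq.~(\ref{AP}), $\E\rho_\mu^2\to0$. Equation (\ref{B1}) becomes
\[
\lambda_*\bar\bJ=\frac1{\alpha N}\sum_\mu(\tilde y_\mu+\rho_\mu-\bxi^\mu\cdot\bar\bJ)\bxi^\mu .
\]
So $\bar\bJ$ is exactly the batch solution for the outputs $\tilde y_\mu+\rho_\mu$. The batch solution is linear in the outputs, and $x/(x+\lambda_*)^2\le1/(4\lambda_*)$ for each eigenvalue $x$ of $(\alpha N)^{-1}\sum_\mu\bxi^\mu\bxi^{\mu T}$. Hence
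\[
|\bar\bJ-\bJ_{\rm b}(\lambda_*)|^2\le\frac1{4\lambda_*\alpha N}\sum_\mu\rho_\mu^2 ,
\]
which proves Eq.~(\ref{main}). Substituting $P_\mu=(\lambda_*/\lambda)A_\mu-\rho_\mu$ into Eq.~(\ref{B3}) proves Eq.~(\ref{fluct}). \qed

The renormalization factor $\lambda_*/\lambda$ is thus the ratio of the passive to the active mean force. For the Poisson schedule, conditioning on a point at 0 does not affect the past. Then $d=1-\chi$ and $\lambda_*=\lambda$, in agreement with Ref.~\cite{LW}.

\subsection{Renewal and periodic schedules}

For a renewal schedule let $\cU=\sum_{n\ge1}\Pr(T_n\in\cdot)$ be the renewal measure, and let $G\cU$ be the measure $G(t)\,\cU(\dd t)$. We also define
\begin{equation}
\psi(\gamma)=\frac{e^\gamma-1}{e^\gamma-1+v}.
\end{equation}
Its second derivative has the sign of $v-1-e^\gamma$, so $\psi$ is strictly concave on $[0,\infty)$. It is bounded and vanishes at 0. Consequently
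\begin{equation}\label{gcyc}
\gamma=\alpha v[\lambda+\psi(\gamma)]
\end{equation}
has a unique positive root $\gamma_{\rm cyc}$. For $\gamma>0$, the left hand side is smaller than the right hand side exactly when $\gamma<\gamma_{\rm cyc}$.

\begin{theorem}\label{T2}
Let $0<v<2$ and $\lambda>0$.

(i) For a renewal schedule, $D+v(G\cU)*D=\delta_0$ and
\begin{equation}\label{renewal}
\lambda_*=\lambda\Big\{1+v\int_0^\infty G(t)\Big[\cU(\dd t)-\frac{\dd t}\alpha\Big]\Big\}.
\end{equation}

(ii) The Poisson process is the only renewal schedule for which $\lambda_*=\lambda$ for all such $v$ and $\lambda$.

(iii) For the periodic schedule, $\gamma=\gamma_{\rm cyc}$, $d=\psi(\gamma_{\rm cyc})$, and $\lambda_*$ equals
\begin{equation}\label{cyc}
\lc=\lambda\Big[1-v\Big(\frac1{\gamma_{\rm cyc}}-\frac1{e^{\gamma_{\rm cyc}}-1}\Big)\Big]<\lambda .
\end{equation}
The fluctuation of the student is
\begin{equation}\label{Vcyc}
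\E V=\frac{\lc/\lambda-1+v/2}{\lambda+(1-v/2)d^2}\Big(\frac\lambda\lc\Big)^2\E P_\mu^2+o(1).
\end{equation}
\end{theorem}

{\it Proof.} (i) Under the Palm law the gaps are independent and identically distributed. Equation (\ref{Gamma}) therefore gives $K=\sum_{n\ge1}(-1)^{n-1}(vG\cU)^{*n}$. The series converges absolutely on bounded intervals, by the bound leading to Eq.~(\ref{lip}) below. This is the stated equation for $D$. Taking total masses gives $1/d=1+v\int G\,\dd\cU$. Since $\chi/d=(v/\alpha)\int G\,\dd t$, Eq.~(\ref{renewal}) follows.

(ii) By Eq.~(\ref{rec}), the Dyson equation can be written as $\dot G(t)=-v\lambda G(t)-v\E_\Phi^0\Gamma(0,-t)$. Hence $|G(t)-e^{-v\lambda t}|\le vt$. Suppose that $\lambda_*=\lambda$ for all parameters, and let $v\to0$ with $z=v\lambda$ fixed. Dominated convergence in the integral of Eq.~(\ref{renewal}) gives $\int e^{-zt}\cU(\dd t)=1/(\alpha z)$ for all $z>0$. The gaps are then exponential.

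(iii) Here $\cU$ and $K$ are supported on the positive multiples of $\alpha$. Let $H(t)=\sum_{n\ge0}G(t+n\alpha)$ for $0\le t\le\alpha$. Summing Eq.~(\ref{dyson}) over these translates gives $\dot H=-v(\lambda+d)H$, so that $H(\alpha)=e^{-\gamma}H(0)$. Also $H(0)-H(\alpha)=G(0)=1$. Therefore
\[
\int G\,\dd\cU=H(\alpha)=\frac1{e^\gamma-1}.
\]
By (i), $d=\psi(\gamma)$, so $\gamma$ solves Eq.~(\ref{gcyc}). Equations (\ref{chi}) and (\ref{renewal}) then give Eq.~(\ref{cyc}).

For the fluctuation, note that $\bJ^\mu$ has period $\alpha$. Under the active average, $u_\mu(s)=u_\mu(0)$ for all $s\in\Phi_\mu$, and $f(0)=d$. Thus $\hat F_\mu=d\,u_\mu(0)$. The input $\bxi^\mu$ is isotropic and independent of $\bJ^\mu$, so
\[
\E W_\mu=d^2\,\E\big\langle|\bJ^\mu-\langle\bJ^\mu\rangle|^2\big\rangle+o(1)=d^2\,\E V+o(1).
\]
The last step uses $\E\langle|\bJ-\bJ^\mu|^2\rangle=O(1/N)$, which follows from Eq.~(\ref{diff}). Inserting this and $\E A_\mu^2=(\lambda/\lc)^2\E P_\mu^2+o(1)$ into Eq.~(\ref{fluct}) gives Eq.~(\ref{Vcyc}). \qed

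With $\cU(\dd t)=\dd t/\alpha$, part (i) reduces to the Dyson equations of Ref.~\cite{LW} for the Adaline rule. For the periodic schedule, the values $G(n\alpha)$ are limiting normalized traces of powers of the one-epoch propagator. Such traces are studied for $\alpha=1$ by free probability in Ref.~\cite{DeSa}.

\subsection{The Green's function as a covering probability}

To compare different schedules we need some control of $G$ that holds for all of them. For $v\le1$ this comes from a probabilistic solution of the Dyson equation.

Let $K$ be a nonnegative measure on $(0,\infty)$ of mass at most 1. We construct a random set $\cR\subset[0,\infty)$ as a finite union of intervals, closed on the left, the first of which starts at 0. Their lengths are independent exponential variables of rate $v(1+\lambda)$. After each interval, independently, another one begins after a gap in $\dd s$ with probability $K(\dd s)/(1+\lambda)$. With the remaining probability the construction stops.

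Let $G_K(t)=\Pr(t\in\cR)$. Conditioning on the first interval and the first gap gives
\begin{equation}\label{GK}
G_K(t)=e^{-v(1+\lambda)t}+v\int_0^t\dd s\,e^{-v(1+\lambda)(t-s)}(K*G_K)(s).
\end{equation}
This is the linear part of Eq.~(\ref{dyson}). Since exponential lengths have no memory,
\begin{equation}\label{regen}
\Pr(t_1,\dots,t_n\in\cR)=G_K(t_1)G_K(t_2-t_1)\cdots G_K(t_n-t_{n-1})
\end{equation}
for $0<t_1<\cdots<t_n$. In Kingman's terminology, $\cR$ is a regenerative phenomenon and $G_K$ is its $p$-function \cite{Kingman}.

\begin{proposition}\label{P2}
Let $0<v\le1$. For every schedule, the measure $K$ solving Eq.~(\ref{dyson}) is nonnegative with mass at most 1, and $G=G_K$. If the corresponding set $\cR$ is taken independent of $\Phi$, then
\begin{equation}\label{pgf}
1-\chi=\E\,(1-v)^{\Phi(-\cR)},
\end{equation}
with $0^0=1$. The normalized length $|\cR|/\alpha$ is exponentially distributed with rate $\gamma$.
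\end{proposition}

{\it Proof.} Start from any nonnegative $K$ of mass at most 1, and build $\Gamma$ from $G_K$. Expanding the product below and using Eq.~(\ref{regen}) reproduces Eq.~(\ref{Gamma}), so for $s<0$
\[
\Gamma(0,s)=\E_\cR\Big[1_{\{-s\in\cR\}}\prod_{s<r<0}\big(1-v1_{\{-r\in\cR\}}\big)\Big].
\]
For $v\le1$ this is nonnegative. The sum over the points $s<0$ telescopes:
\begin{equation}\label{tele}
v\sum_{s<0}\Gamma(0,s)=1-\E_\cR\prod_{r<0}\big(1-v1_{\{-r\in\cR\}}\big)\le1 .
\end{equation}
Hence $K[G_K]$ is again nonnegative with mass at most 1.

Appendix B shows that the iteration $K\mapsto K[G_K]$, started from zero, converges to the solution of Eq.~(\ref{dyson}). This proves the first assertion, and Eq.~(\ref{pgf}) is the passive average of Eq.~(\ref{tele}). Finally, the construction stops after each interval with probability $(\lambda+d)/(1+\lambda)$. Thus $|\cR|$ is a geometric sum of exponential variables, and is exponential with rate $v(\lambda+d)=\gamma/\alpha$. \qed

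\section{Results and discussions}

In Eq.~(\ref{pgf}), the shape of $\cR$ depends on the schedule in a complicated way, but the law of its length depends only on $\gamma$. This is enough to determine how far spacing can move the averaged student.

\begin{theorem}[Spacing law]\label{T3}
Let $0<v\le1$, $\lambda>0$ and $\alpha>0$.

(i) Every schedule has $\lambda_*\ge\lc$, with equality only for the periodic schedule.

(ii) Every value in $(\lc,\infty)$ equals $\lambda_*$ for some renewal schedule with gamma distributed gaps.

(iii) If $\E_\Phi(1-v)^{\Phi(A)}\ge e^{-v|A|/\alpha}$ for every finite union $A$ of bounded intervals, then $\lambda_*\ge\lambda$. If the reverse inequality holds for every such $A$, then $\lambda_*\le\lambda$.
\end{theorem}

{\it Proof.} (i) Let $\phi$ be the piecewise linear function on $[0,\infty)$ with $\phi(n)=(1-v)^n$ at the integers. Its slopes $-v(1-v)^n$ are nondecreasing, so it is convex. Given $\cR$, the count $\Phi(-\cR)$ is an integer with mean $|\cR|/\alpha$. Jensen's inequality and Proposition~\ref{P2} give
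\begin{equation}\label{jensen}
\chi\le1-\E\,\phi(|\cR|/\alpha)=\sum_{n\ge0}v(1-v)^n\int_n^{n+1}e^{-\gamma x}\dd x=\frac v\gamma\,\psi(\gamma).
\end{equation}
By Eq.~(\ref{chi}) this says $d\le\psi(\gamma)$, or $\gamma\le\alpha v[\lambda+\psi(\gamma)]$. Hence $\gamma\le\gamma_{\rm cyc}$. Now $\chi=1/\alpha-v\lambda/\gamma$ increases strictly with $\gamma$, and the last expression in Eq.~(\ref{lstar}) decreases strictly on $0<\chi<\min(1,1/\alpha)$. Therefore $\lambda_*\ge\lc$.

Equality forces $\gamma=\gamma_{\rm cyc}$, and hence equality in Jensen's inequality for almost every $\cR$. With positive probability $\cR$ is a single interval, whose length $L$ has a positive density on $(0,\infty)$. So for almost every $L<\alpha$,
\[
\E_\Phi(1-v)^{\Phi(-L,0]}=1-vL/\alpha=\E_\Phi\big[1-v\Phi(-L,0]\big].
\]
Since $(1-v)^n\ge1-vn$, strictly for $n\ge2$, the interval $(-L,0]$ almost surely contains at most one point. By stationarity, all gaps are at least $\alpha$. The mean gap under the Palm law is $\alpha\Pr(\Phi\ne\emptyset)\le\alpha$. Hence $\Phi$ is almost surely nonempty and all its gaps equal $\alpha$.

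(ii) Let the gaps be gamma distributed with mean $\alpha$ and shape $k$. The stationary renewal process depends continuously on $k\in(0,\infty)$ in distribution, and tends to the periodic schedule as $k\to\infty$. By Appendix B, $\lambda_*$ is continuous in $k$ and tends to $\lc$.

For the other end, Eq.~(\ref{pgf}) gives $\chi\le\Pr[\Phi(-\cR)>0]$. Split $\cR$ at a time $T$, and use $\Pr(t\in\cR)=G(t)\le e^{-v\lambda t}$ beyond it. This gives
\[
\chi\le\Pr\big(\Phi[-T,0]>0\big)+\frac1\alpha\int_T^\infty e^{-v\lambda t}\dd t
=\frac{\E\min(T_1,T)}\alpha+\frac{e^{-v\lambda T}}{\alpha v\lambda}.
\]
As $k\to0$, the gap $T_1$ tends to zero in probability. Since $T$ is arbitrary, $\chi\to0$, and $\lambda_*\to\infty$ by Eq.~(\ref{lstar}). The intermediate value theorem completes the argument.

(iii) The first hypothesis and Proposition~\ref{P2} give $1-\chi\ge\E e^{-v|\cR|/\alpha}=\gamma/(\gamma+v)$. Then $\chi\le v/(\gamma+v)$, and
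\[
d=\frac{\gamma\chi}v\le\frac\gamma{\gamma+v}\le1-\chi .
\]
Thus $\lambda_*\ge\lambda$. Under the second hypothesis all these inequalities are reversed. \qed

The first hypothesis in (iii) holds, by Jensen's inequality, for any schedule that is a Poisson process with a random rate. The second holds for determinantal schedules with Hermitian kernel, whose counts are sums of independent Bernoulli variables \cite{HKPV}. So for $v\le1$, these clustered schedules can only strengthen the regularization, and these repulsive ones can only weaken it.

The physical reason is the following. An example presented at regular intervals is always met when it has had time to be forgotten. Its active force is then larger than its passive force, and the data weigh more heavily against the weight decay. An example presented in bursts is mostly met just after it has been learned, and the data weigh less.

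The effect is large at ordinary learning rates. For $\alpha=2$ and $\lambda=0.2$, the values used to illustrate average learning in Ref.~\cite{LW}, and for $v=1$, Eq.~(\ref{gcyc}) gives $\gamma_{\rm cyc}\approx2.172$ and $\lc\approx0.134$. Cyclic presentation removes a third of the weight decay.

The constant $1-v/2$ in Theorem~\ref{T1} cannot be improved for any $0<v<2$. If $\alpha<1$, the inequality $\chi<1$ gives $\gamma<\alpha v\lambda/(1-\alpha)$. Hence $\gamma_{\rm cyc}\to0$ as $\lambda\to0$, and Eq.~(\ref{cyc}) gives $\lc/\lambda\to1-v/2$.

By Eq.~(\ref{main}), the student-teacher correlation and the norm of $\bar\bJ$ are asymptotically those of batch learning at $\lambda_*$. For a linear teacher of unit norm with output noise of variance $\varepsilon^2$, the asymptotically optimal batch weight decay is $\varepsilon^2/\alpha$ \cite{DW}. Suppose that $v\le1$ and $0<\lambda\le\varepsilon^2/\alpha$. By Theorem~\ref{T3}(ii), some gamma renewal schedule has $\lambda_*=\varepsilon^2/\alpha$. This schedule is mixing, so the long-time average of a single run attains the optimal batch performance. Thus spacing can make up for any shortage of weight decay. It can correct an excess only down to $\lc$.

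Finally, Ref.~\cite{LW} interprets the force fluctuation as an effective temperature. Equation (\ref{fluct}) ties the noise to the regularization. Per unit squared mean force, the combination $\lambda V+(1-v/2)W_\mu$ equals $\lambda_*/\lambda-1+v/2$ for every schedule, on average over the training set and for large $N$. For $v\le1$, the periodic schedule therefore also minimizes this measure of sequence noise.

\section{Conclusion}

The agreement between average learning and batch learning rests on Poisson presentation. For Adaline learning on Gaussian inputs with $0<v<2$ and $\lambda>0$, the whole effect of another stationary schedule on the averaged student, in high dimension, is to change the weight decay. For $v\le1$ we have found the exact range of this change and its unique extremal schedule.

Several questions remain. For $1<v<2$, Theorems~\ref{T1} and \ref{T2} hold, but the weights in Eq.~(\ref{tele}) change sign, and we have not proved that the periodic schedule minimizes $\lambda_*$. Reshuffling with common epoch boundaries is not described by independent stationary schedules and is not covered. Nor have we treated the dependence of the critical learning rate on the schedule, or nonlinear rules such as the Adatron.

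\appendix

\section{The limit of the Green's functions}

We prove Proposition~\ref{P1}. Constants $C$ do not depend on $N$.

{\it Moments of the schedule.} Applying Eq.~(\ref{campbell}) on $[0,1]$ gives
\begin{eqnarray*}
\E_\Phi^0\,b^{\Phi[-T,0]}&\le&\alpha\,\E_\Phi\big(\Phi[0,1]\,b^{\Phi[-T,1]}\big),\\
\E_\Phi^0\,\Phi[-n-1,-n]^2&\le&\alpha\,\E_\Phi\big(\Phi[0,1]\,\Phi[-n-1,-n+1]^2\big).
\end{eqnarray*}
By H\"older's inequality and stationarity, the first is finite for all $b\ge1$ and $T$, and the second is bounded in $n$. Hence $Z=\sum_{s<0}e^{v\lambda s}$ has a finite second moment under both the stationary and the Palm law.

{\it Uniqueness.} Let $|G_1|,|G_2|\le b$ on $[0,T]$, with $b\ge1$. Write $\|\cdot\|_t$ for the total variation on $(0,t]$, with $t\le T$, and let $m=\Phi[-T,0)$. By Eq.~(\ref{Gamma}), each subset of $n\ge1$ of these $m$ points contributes at most one term to $K[G_i]$. That term is a product of $n$ factors $vG_i$, up to sign. The absolute values sum to at most $(1+vb)^m$, and the differences sum to at most $mv(1+vb)^m\sup_{[0,t]}|G_1-G_2|$. Thus
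\begin{equation}\label{lip}
\|K[G_i]\|_t\le C,\qquad \|K[G_1]-K[G_2]\|_t\le C\sup_{[0,t]}|G_1-G_2| .
\end{equation}
If both functions solve Eq.~(\ref{dyson}), then $\delta(t)=\sup_{[0,t]}|G_1-G_2|$ satisfies $\delta(t)\le C\int_0^t\delta(s)\dd s$. Hence $\delta=0$.

{\it Self-averaging.} Let $g_N(t)=\E N^{-1}\tr U(t,0)$. The matrix $U(t,s)-U^\mu(t,s)$ has norm at most 2. Its rank is at most the number $m_\mu$ of points of $\Phi_\mu$ in $(s,t)$. Its trace is therefore at most $2m_\mu$ in absolute value.

The Efron-Stein inequality \cite{BLM} states that a function $X$ of independent variables obeys ${\rm Var}\,X\le\sum_\mu\E(X-X_\mu)^2$ whenever $X_\mu$ does not depend on the $\mu$th variable. Applied to the pairs $(\bxi^\mu,\Phi_\mu)$, it gives ${\rm Var}[N^{-1}\tr U(t,s)]=O(1/N)$.

For a fixed matrix $M$, the Gaussian variance formula and our conditioning give $\E(\bxi^TM\bxi-\tr M)^2\le4N\|M\|^2$. Since $U^\mu$ is independent of $\bxi^\mu$, the quantity $G_\mu(t,s)=\bxi^{\mu T}U^\mu(t,s)\bxi^\mu/N$ satisfies
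\begin{equation}\label{self}
\E\,|G_\mu(t,s)-g_N(t-s)|^2\to0
\end{equation}
for all fixed $s<t$.

{\it Existence and convergence.} Integrating the evolution of $U(t,0)$ and taking the trace gives
\begin{equation}\label{gN}
g_N(t)=1-v\lambda\int_0^tg_N(s)\dd s-\frac{vp}N\,\E\sum_{s\in\Phi_1\cap(0,t)}\Gamma_1(s,0).
\end{equation}
We have $|\Gamma_\mu(t,s)|\le\kappa_\mu e^{-v\lambda(t-s)}$, so the $g_N$ are uniformly bounded and uniformly Lipschitz. Let $G$ be a locally uniform limit along a subsequence.

Expand those factors of $U(t,s)$ that belong to example $\mu$. This shows that $\Gamma_\mu(t,s)$ is given exactly by Eq.~(\ref{Gamma}), with each $G(r-r')$ replaced by $G_\mu(r,r')$. Now fix any locally finite configuration for $\Phi_\mu$. The variables $G_\mu$ do not involve $\Phi_\mu$, and $\Gamma_\mu(t,s)$ is a polynomial in finitely many of them. By Eq.~(\ref{self}),
\begin{equation}\label{conv}
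\Gamma_\mu(t,s)\to\Gamma(t,s)\quad\text{in probability}
\end{equation}
along the subsequence. The bound on $\Gamma_\mu$ passes to the limit and gives the bound on $\Gamma$ in (ii). The empty configuration gives the bound on $G$, and the total variation of $K$ is at most $v\E_\Phi^0Z$.

Dominated convergence in Eq.~(\ref{gN}) now yields
\begin{equation}\label{int}
G(t)=1-v\lambda\int_0^tG(s)\dd s-v\alpha\,\E_\Phi\sum_{0<s<t}\Gamma(s,0).
\end{equation}
By Campbell's formula and the second form of Eq.~(\ref{rec}),
\[
\alpha\,\E_\Phi\sum_{0<s<t}\Gamma(s,0)=\int_0^t\dd s\,\E_\Phi^0\Gamma(0,-s)=\int_0^t\dd s\,(G-K*G)(s).
\]
So Eq.~(\ref{int}) is equivalent to Eq.~(\ref{dyson}). By uniqueness, the whole sequence converges. This proves existence, (i), (ii), and Eq.~(\ref{conv}) without passing to a subsequence.

{\it The cavity force.} By Eq.~(\ref{jump}), a presentation raises $|\bJ|^2$ by at most $v\tilde y_\mu^2/(2c_\mu N)$. Between presentations, $|\bJ|^2$ decays at rate $2v\lambda$. Therefore
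\[
|\bJ(0)|^2\le\frac CN\sum_\mu\tilde y_\mu^2Z_\mu ,
\]
where $Z_\mu$ is $Z$ evaluated on $\Phi_\mu$. The same bound holds for $\bJ^\mu$. Minkowski's inequality then bounds $\E\langle|\bJ|^4\rangle$ and $\E\langle|\bJ^\mu|^4\rangle$. Independence of $\bxi^\mu$ and $\bJ^\mu$ gives $\E\langle h_\mu^4\rangle\le6\,\E\langle|\bJ^\mu|^4\rangle$, so $\E\langle u_\mu^4\rangle\le C$.

For $s<0$ put $\eta_s=e^{-v\lambda s}|\Gamma_\mu(0,s)-\Gamma(0,s)|$, which is at most 3. By the Cauchy-Schwarz inequality,
\[
(F_\mu-\hat F_\mu)^2\le v^2Z_\mu\sum_{s\in\Phi_\mu,\,s<0}e^{v\lambda s}\eta_s^2\,u_\mu(s)^2 .
\]
Given $\Phi_\mu$, each $u_\mu(s)$ has the law of $u_\mu(0)$. So the conditional mean of $\eta_s^2u_\mu(s)^2$ is at most $C\,\E(\eta_s^4\,|\,\Phi_\mu)^{1/2}$. This is bounded, and it tends to zero by Eq.~(\ref{conv}). Since $Z_\mu^2$ is integrable under both laws, dominated convergence proves the two limits in (iii). The same inequality bounds the conditional mean of $\hat F_\mu^2$ by $C(1+vZ_\mu)^2$, which completes the proof. \qed

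\section{Iteration and continuity of the Dyson equation}

{\it Iteration.} Let $v\le1$. Set $K_0=0$, $G_n=G_{K_n}$ and $K_{n+1}=K[G_n]$. By Eq.~(\ref{tele}), every $K_n$ is nonnegative with mass at most 1, and $0\le G_n\le1$.

Let $\delta_n(t)=\sup_{[0,t]}|G_{n+1}-G_n|$. For $t\le T$ and $n\ge1$, Eqs.~(\ref{GK}) and (\ref{lip}) give
\[
\delta_n(t)\le C\int_0^t[\delta_n(s)+\delta_{n-1}(s)]\dd s .
\]
Gronwall's inequality turns this into $\delta_n(t)\le C'\int_0^t\delta_{n-1}(s)\dd s$, so $\delta_n(T)\le(C'T)^n/n!$. Thus $G_n$ converges locally uniformly. By Eq.~(\ref{lip}), $K_n$ converges in total variation on bounded intervals.

The limit $(G,K)$ solves Eq.~(\ref{dyson}), and $K$ is nonnegative with mass at most 1. By uniqueness it is the solution of Proposition~\ref{P1}. For given $K$, the linear equation (\ref{GK}) has only one continuous solution, so $G=G_K$.

{\it Continuity.} Let schedules $\Phi^{(n)}$ converge in distribution to a schedule $\Phi$, with $\alpha$, $v$ and $\lambda$ fixed. We claim that the corresponding values of $\lambda_*$ converge.

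By Eq.~(\ref{int}) and Proposition~\ref{P1}(ii), the Green's functions $G^{(n)}$ have Lipschitz constant at most $v(1+\lambda)$. Take a locally uniform limit $G$ along a subsequence, and fix $t>0$. Couple the schedules so that they converge almost surely. The limit is simple and almost surely has no point at 0 or $t$. Hence the points in $(0,t)$ converge one by one, and so does the sum in Eq.~(\ref{int}).

That sum is bounded by the number of points in $(0,t)$. These numbers are uniformly integrable, because they converge almost surely and all have the same mean $t/\alpha$ as their limit. Thus $G$ solves Eq.~(\ref{int}) for $\Phi$, and by uniqueness the whole sequence converges to it. Since $|G^{(n)}(t)|\le e^{-v\lambda t}$, the integrals $\int_0^\infty G^{(n)}\dd t$ converge too. By Eqs.~(\ref{chi}) and (\ref{lstar}), so do $\gamma$, $\chi$ and $\lambda_*$. \qed

\end{document}
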